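# Many-agent α-rank at bounded CP rank: tractable at weak intensity, PSPACE-complete at strong intensity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tensor completion reduces the number of interactions needed to evaluate a $k$-agent game by α-rank, but the completed tensors still define a Markov chain on $n^k$ joint strategies. This paper asks whether low rank also makes that chain tractable. Suppose that payoffs lie in $[-1,1]$ and that every payoff tensor has real canonical polyadic (CP) rank at most $r$. Let $\beta=(m-1)\alpha$, where $m$ is the population size. When $\beta$ is below a positive constant depending only on $r$, the α-rank distribution can be sampled to total variation error $\varepsilon$ in $O(k^2+k\ln(1/\varepsilon))$ steps and expected interactions. This holds for every $n$, under bounded noise, and without incoherence. When $r\beta$ exceeds a large absolute constant, approximating the score of one strategy is PSPACE-complete, even if the factors are given and every agent has a strictly dominant strategy. Hardness therefore occurs already at rank one, and at Tucker rank two it occurs at every fixed positive rational intensity. The range between the two bounds remains open.

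**Key words:** Strategy evaluation; α-rank; Low-rank tensors; Mixing time; Computational complexity

## 1 Introduction

The α-rank method evaluates the joint strategies of a general-sum game through the stationary distribution of an evolutionary Markov chain (Omidshafiei et al., 2019). With $k$ agents and $n$ strategies each, it has two exponential costs. Payoffs must be estimated at $n^k$ joint strategies, and a chain with $n^k$ states must be solved.

Low rank has been used against the first cost. Du et al. (2021) applied matrix completion to two-agent games. For energy management with many buildings, Sun et al. (2024) proposed TcEval, which completes the payoff tensors and then computes α-rank on the full chain. They reported satisfactory evaluations even with the rank set to one. A rank-one tensor is described by only $kn$ numbers, which raises a question: does low rank remove the second cost too?

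Existing results do not decide this. Yang et al. (2020) drew attention to the size of the chain and conjectured that finding its top-ranked state is NP-hard. Fabrikant and Papadimitriou (2008) proved PSPACE-completeness for sink equilibria of graphical games, where there is neither noise nor a rank-one constraint. For the related logit dynamics of potential games, Auletta et al. (2012) proved rapid mixing at intensity of order $1/k$. The Fourier method for spin systems (Holley and Stroock, 1979; Marcovici et al., 2019) requires a small sum of absolute Fourier coefficients. On two-strategy games it handles rank one, but that sum is unbounded at rank two (Section 5.2). The general bound of Ghadermarzy et al. (2017) on the corresponding tensor norm is $r^{3(k-1)/2}$, which is exponential in the number of agents.

This paper makes three contributions, all for payoffs in $[-1,1]$:

1. At real CP rank $r$, we show that α-rank can be sampled efficiently up to an intensity depending only on $r$. The number of interactions does not depend on $n$, even under bounded noise.

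2. To prove this, we introduce an atomic norm in which every bounded two-strategy tensor of real CP rank $r$ has size $r^{O(r^3)}$, whatever its order and however much its terms cancel.

3. We show that approximating strategy scores is PSPACE-complete at intensity $\beta\ge C/r$, for a large absolute constant $C$. It follows that the first result cannot extend to Tucker rank, the notion used in TcEval, unless PSPACE = BPP.

## 2 Game model and problem description

### 2.1 Game model

Each of $k$ agents has $n\ge2$ strategies, and $S=[n]^k$. Agent $i$ has a payoff tensor $M^i:S\to[-1,1]$. Unless stated otherwise, *rank* means real CP rank. Thus $F$ has rank at most $r$ if

$$F(s)=\sum_{t=1}^r\prod_{j=1}^k u_{tj}(s_j)$$

for real vectors $u_{tj}$. No bound is placed on these vectors, and different agents may have unrelated factors. The *Tucker rank* is the largest matrix rank of a single-mode unfolding.

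The gain of agent $i$ from switching to strategy $b$ is $\Delta_{i,b}(s)=M^i(b,s_{-i})-M^i(s)$. For ranking strength $\alpha>0$ and population size $m\ge2$, put

$$w(\Delta)=m\,\frac{1-e^{-\alpha\Delta}}{1-e^{-m\alpha\Delta}}=\Big(\frac1m\sum_{l=0}^{m-1}e^{-l\alpha\Delta}\Big)^{-1},\qquad \beta=(m-1)\alpha. \tag{1}$$

We call $\beta$ the *intensity*. The function $w$ is increasing and satisfies $w(0)=1$, $w<m$, and $w(\Delta)/w(-\Delta)=e^{\beta\Delta}$.

For $b\ne s_i$, the α-rank chain moves from $s$ to $(b,s_{-i})$ with probability $w(\Delta_{i,b}(s))/(mk(n-1))$. Its stationary distribution is $\pi$. Multiplying all off-diagonal rates by one constant leaves $\pi$ unchanged.

### 2.2 Problem description

For large $k$, the vector $\pi$ is too long to write down. We therefore consider two tasks with short outputs:

1. Draw a joint strategy whose law is close to $\pi$.
2. Approximate the *score* $\pi(s_i=b)$ of a strategy $b$ of agent $i$.

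An *interaction* at $s$ returns a fresh, independent vector in $[-1,1]^k$ with mean $(M^1(s),\dots,M^k(s))$. The algorithms need only interactions. The hardness result holds even when exact factorizations are supplied.

## 3 Strategy evaluation at weak intensity

### 3.1 Sampling α-rank without completion

Algorithm 1 simulates a rescaled α-rank chain from the uniform distribution. It never reconstructs a tensor, and low rank enters only in the analysis.

**Algorithm 1** Sampling α-rank

Input: number of steps $T$. Output: a joint strategy $s$.

1. Draw $s$ uniformly from $S$.
2. Repeat $T$ times: draw $i\in[k]$ and $b\in[n]$ uniformly, and set $s_i\leftarrow b$ with probability $w(\Delta_{i,b}(s))/2$.
3. Return $s$.

### 3.2 Acceptance step for a noisy case

Write $w(\Delta)=1+\sum_{l\ge1}c_l\Delta^l$. Algorithm 2 performs the acceptance step exactly from noisy payoffs. It is a standard power-series Bernoulli factory (cf. Keane and O'Brien, 1994).

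**Algorithm 2** Acceptance from noisy payoffs

Input: $s,i,b$. Output: accept or reject.

1. Draw $l\ge1$ with probability $2^l|c_l|$, and $l=0$ with the remaining probability.
2. If $l=0$, set $Y=0$. Otherwise use $2l$ interactions to obtain independent estimates $\hat\Delta_1,\dots,\hat\Delta_l$ of $\Delta_{i,b}(s)$, and set $Y=\operatorname{sign}(c_l)\prod_{q=1}^l(\hat\Delta_q/2)$.
3. Accept with probability $(1+Y)/2$.

### 3.3 Complexity analysis

Define

$$C_r=(2r^r)^{r+1},\qquad \Gamma_1=1,\qquad \Gamma_r=50r^2C_r\Gamma_{r-1}\quad(r\ge2). \tag{2}$$

Then $\ln\Gamma_r=O(r^3\ln r)$. All theorems are proved in the appendix.

**Theorem 1** (Weak intensity) Suppose that every $M^i:S\to[-1,1]$ has real CP rank at most $r$, and that

$$\beta\le\frac1{14\,\Gamma_r}. \tag{3}$$

Then Algorithm 1 is well defined. For any set of $q$ agents, the total variation distance between the law of their output strategies and the corresponding marginal of $\pi$ is at most

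$$2^{q/2}\,e^{-T/(24k)}.$$

In particular, $T\ge24k(k+\ln(1/\varepsilon))$ gives a joint strategy whose law is within $\varepsilon$ of $\pi$.

**Theorem 2** (Noisy payoffs) Under the same assumptions, Algorithm 2 is well defined. Using it inside Algorithm 1 leaves the output law unchanged and costs at most $T/5$ interactions in expectation. All $kn$ scores can be estimated to additive error $\varepsilon$, with probability at least $1-\delta$, using

$$O\big(k\,\varepsilon^{-2}\ln(2/\varepsilon)\ln(2k/\delta)\big)$$

expected interactions.

At rank one, condition (3) reads $\beta\le1/14$.

## 4 Strategy evaluation at strong intensity

### 4.1 Encoding a computation in the stationary distribution

Group two-strategy agents into large blocks. An exponential of an affine function of the block averages is a rank-one tensor. At strong intensity, such a payoff makes a block behave like a threshold gate, and averaging suppresses its noise as in the multiplexing of von Neumann (1956).

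Reliable gates are not enough to control $\pi$. Every fault eventually occurs, and a faulty state could persist longer than a correct one. We therefore build a network that recovers from every state, including states with intermediate gate values, within a time that does not depend on the block size. Enlarging the blocks then makes faults much rarer than recoveries.

### 4.2 Complexity analysis

Let $\theta=\tanh(\beta/2)$. For fixed $r$, $m$, and rational $\alpha>0$, the promise problem $\mathrm{Score}(r,\alpha,m)$ is defined as follows. The input is a game with strategies $\{0,1\}$ and payoffs in $[-1,1]$. Each tensor is given as a sum of at most $r$ products with rational factors. The task is to distinguish

$$\pi(s_1=1)\ge\tfrac12+0.45\,\theta\qquad\text{from}\qquad \pi(s_1=1)\le\tfrac12+0.05\,\theta .$$

**Theorem 3** (Strong intensity) There is an absolute constant $C$ such that $\mathrm{Score}(r,\alpha,m)$ is PSPACE-complete whenever $r\beta\ge C$. Hardness holds even for games in which strategy 1 is strictly dominant for every agent.

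In each hard game, both the Nash equilibrium and the limit of $\pi$ as $\alpha\to\infty$ are the all-ones profile. The difficulty lies entirely in evaluating the game at a finite intensity.

## 5 Discussion of the rank parameter

### 5.1 CP rank and Tucker rank

**Corollary 1** Fix any $m\ge2$ and any rational $\alpha>0$. Approximating a score to additive error $\theta/6$ is PSPACE-hard for games with payoffs in $[-1,1]$ and Tucker rank at most two, given by explicit CP factorizations.

**Proof** Apply Theorem 3 with $r=\lceil C/\beta\rceil$. Every single-mode unfolding of a two-strategy tensor has two rows. □

The two ranks agree at $r=1$. Beyond that, bounded CP rank gives a tractable range of intensities independent of $k$, while bounded Tucker rank gives none unless PSPACE = BPP.

### 5.2 Why the usual criteria do not suffice

Dobrushin's condition fails at rank one. If every payoff is the parity $(-1)^{|s|}$, the total influence on each agent grows linearly in $k$ at any fixed $\beta>0$.

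The Fourier criterion fails at rank two. For $0<\lambda\le1$, the tensor $(\lambda^{|s|}-\mathbf 1[s=0])/\lambda$ on $\{0,1\}^k$ has rank at most two and values in $[0,1]$. As $\lambda\to0$, it tends to $\mathbf 1[|s|=1]$. The absolute Fourier coefficients of this limit sum to

$$2^{-k}\sum_{T\subseteq[k]}\big|k-2|T|\big|\sim\sqrt{2k/\pi_0},$$

where $\pi_0=3.14\ldots$. The norm in the appendix avoids this growth by charging less for indicators of subcubes.

## 6 Conclusions

For bounded payoffs of any fixed real CP rank, α-rank can be sampled efficiently below one constant intensity, and its scores are PSPACE-complete to approximate above another. Neither constant depends on the number of agents. The constants are far apart: the tractable range is $\beta\le r^{-O(r^3)}/14$, the hard range is $\beta\ge C/r$, and the value of $C$ given by the proof is astronomically large. Whether tractability extends to $\beta=1/\mathrm{poly}(r)$ is open. The results concern sampling and scores, and they do not settle the complexity of finding the single top-ranked joint strategy.

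## Appendix: Proofs of the theorems

### A.1 Weak intensity

For $g:\{\pm1\}^I\to\mathbb R$, write $g=\sum_T\hat g(T)\chi_T$, where $\chi_T=\prod_{j\in T}x_j$. Let $\|g\|_W=\sum_T|\hat g(T)|$. Also write $g=E_ig+x_i\partial_ig$, where $E_ig$ and $\partial_ig$ do not depend on $x_i$.

An *atom* is a product $\prod_j\phi_j(x_j)$ with

$$\phi_j\in\{1,\ x_j,\ \tfrac23(1+x_j),\ \tfrac23(1-x_j)\}.$$

Let $\|g\|_{\rm at}$ be the least sum of absolute coefficients in a representation of $g$ by atoms. This norm has four elementary properties.

- **(P1)** $|\mathbb Eg|\le\|g\|_{\rm at}\le\|g\|_W$. If $g$ depends on $q$ variables, then $\|g\|_W\le2^{q/2}\|g\|_\infty$ by Parseval's identity. If $g$ has rank one, then $\|g\|_W=\|g\|_\infty$.
- **(P2)** $\|E_ig\|_{\rm at}+\frac12\|\partial_ig\|_{\rm at}\le\|g\|_{\rm at}$. It suffices to check atoms, for which the left side is at most $1$, $\frac12$, or $\frac23+\frac13$.
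- **(P3)** $\|gg'\|_{\rm at}\le\|g\|_{\rm at}\|g'\|_{\rm at}$ when $g$ and $g'$ depend on disjoint variables. Indeed, applying $E_i$ removes an unused variable from a representation at no cost.
- **(P4)** Multiplication by $\chi_T$ preserves the norm, because it permutes the atoms up to sign.

**Lemma A1** (Auerbach's lemma and a consequence)

(a) Let $V$ be a space of real functions on a finite set, with dimension $r'\le r$. There are points $x^1,\dots,x^{r'}$ and functions $A_l\in V$ with $\|A_l\|_\infty\le1$ such that $f=\sum_lf(x^l)A_l$ for all $f\in V$.

(b) For every order-$d$ array $B$ of rank at most $r$, there are sign vectors $\omega^1,\dots,\omega^d$ with

$$\sum|B(j_1,\dots,j_d)|\le r^d\Big|\sum B(j_1,\dots,j_d)\,\omega^1_{j_1}\cdots\omega^d_{j_d}\Big|.$$

**Proof** For (a), fix a basis, choose points maximizing the absolute determinant of its evaluation matrix, and apply Cramer's rule.

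For any $f_j\in V$, part (a) gives

$$\sum_j\|f_j\|_\infty\le\sum_l\sum_j|f_j(x^l)|\le r\max_{\omega_j=\pm1}\Big\|\sum_j\omega_jf_j\Big\|_\infty .$$

The $\ell_1$ norm of an array is a maximum of finitely many linear functionals, so the same inequality holds for that norm. Apply it to the slices $B(j,\cdot)$, which span a space of dimension at most $r$. Their signed sum has order $d-1$ and rank at most $r$, so (b) follows by induction. □

Every function of one variable is a multiple of $1+\epsilon x$ or of $x(1+\epsilon x)$, with $|\epsilon|\le1$. A function of rank at most $r$ is therefore a linear combination of

$$Q_t=\chi_{S_t}\prod_j(1+\epsilon_{tj}x_j),\qquad t=1,\dots,r,\quad |\epsilon_{tj}|\le1. \tag{A1}$$

Put $\epsilon_j=\max_t|\epsilon_{tj}|$.

**Lemma A2** If $\sum_j\epsilon_j\le1/3$, then every $F$ in the span of $Q_1,\dots,Q_r$ satisfies $\|F\|_W\le C_r\|F\|_\infty$.

**Proof** *Step 1: half of the Fourier mass lies near the sets $S_t$.* Suppose that $|T\triangle S_t|\ge r$ for all $t$. Choose distinct indices $j_t\in T\triangle S_t$. Since $\hat Q_t(U)=\prod_{j\in U\triangle S_t}\epsilon_{tj}$, we have

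$$\sum_{A\subseteq[r]}\ \prod_{t\in A}(-\epsilon_{t,j_t})\ \hat F\big(T\triangle\{j_t:t\in A\}\big)=0 .$$

To verify this for $F=Q_t$, pair each $A\not\ni t$ with $A\cup\{t\}$; the two terms cancel. Hence

$$|\hat F(T)|\le\sum_{J\ne\emptyset}\Big(\prod_{j\in J}\epsilon_j\Big)|\hat F(T\triangle J)|.$$

The sum over all such $T$ is at most $(e^{1/3}-1)\|F\|_W\le\frac12\|F\|_W$. Writing $L_d(G)=\sum_{|T|=d}|\hat G(T)|$, we obtain

$$\|F\|_W\le2\sum_{t=1}^r\sum_{d=0}^{r-1}L_d(\chi_{S_t}F). \tag{A2}$$

*Step 2: a bound on each level.* We claim that for any $G$ of rank at most $r$, any $d\ge1$, and any $0<h\le1$,

$$L_d(G)\le(dr)^d\big(h^{-d}\|G\|_\infty+h^2\|G\|_W\big). \tag{A3}$$

A random partition of the variables into $J_1,\dots,J_d$ separates a given $d$-set with probability at least $d^{-d}$. So for some partition, the array $B(j_1,\dots,j_d)=\hat G(\{j_1,\dots,j_d\})$, indexed by $j_p\in J_p$, has $\ell_1$ norm at least $d^{-d}L_d(G)$.

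Each product in $G$ contributes an array of rank at most one, so $B$ has rank at most $r$. Take signs $\omega_j$ from Lemma A1(b). Let $\tau_1,\dots,\tau_d$ be independent uniform signs, and evaluate the multilinear extension of $G$ at $x_j=h\tau_p\omega_j$ for $j\in J_p$. Then

$$h^{-d}\,\mathbb E[\tau_1\cdots\tau_d\,G(x)]=\sum_{T:\ \text{all }|T\cap J_p|\text{ odd}}h^{|T|-d}\,\hat G(T)\prod_{j\in T}\omega_j .$$

The left side has modulus at most $h^{-d}\|G\|_\infty$. On the right, the terms with $|T|=d$ form the signed sum of $B$, and all other terms have $|T|\ge d+2$. This proves (A3).

*Step 3.* Combining (A2), (A3), and $L_0(G)\le\|G\|_\infty$ gives

$$\|F\|_W\le2r^{2r}\big(h^{-(r-1)}\|F\|_\infty+h^2\|F\|_W\big).$$

Take $h=1/(2r^r)$ and absorb the last term into the left side. □

**Lemma A3** (A bound independent of the order) If $F:\{\pm1\}^k\to\mathbb R$ has rank at most $r$, then for every $g$,

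$$\|F\|_{\rm at}\le\Gamma_r\|F\|_\infty,\qquad \|Fg\|_{\rm at}\le\Gamma_r\|F\|_\infty\|g\|_{\rm at}.$$

**Proof** Assume $\|F\|_\infty\le1$. We prove the first bound by induction on $r$ and, for fixed $r$, on the number of variables. The case $r=1$ is (P1). Let $r\ge2$ and use the form (A1). If $\sum_j\epsilon_j\le1/3$, then Lemma A2 applies. This includes the case of no variables.

Otherwise there is a set $I$ with $\sum_{j\in I}\epsilon_j\ge1/6$ such that either $|I|=1$ or $\sum_{j\in I}\epsilon_j\le1/3$. To find it, take one index with $\epsilon_j\ge1/6$ if there is one, and add indices greedily if there is not.

Let $V$ be the span of the $r$ products formed by the factors in $I$. By (P1) and Lemma A2, every $f\in V$ satisfies $\|f\|_{\rm at}\le C_r\|f\|_\infty$.

Some term $t$ has $\sum_{j\in I}|\epsilon_{tj}|\ge1/(6r)$. Let $Q$ be the product of its factors in $I$, scaled so that $Q(x^*)=\|Q\|_\infty=1$ at some point $x^*$. Since $1+\epsilon x=(1-|\epsilon|)+|\epsilon|(1\pm x)$,

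$$\frac{\|1+\epsilon x\|_{\rm at}}{\|1+\epsilon x\|_\infty}\le\frac{1+|\epsilon|/2}{1+|\epsilon|}\le1-\frac{|\epsilon|}4 .$$

Properties (P3) and (P4) now give $\|Q\|_{\rm at}\le e^{-1/(24r)}\le1-1/(25r)$.

Write $x$ for the variables in $I$ and $y$ for the others, and decompose

$$F(x,y)=Q(x)F(x^*,y)+\tilde F(x,y).$$

Then $\|\tilde F\|_\infty\le2$, and $\tilde F(\cdot,y)\in V$ for every $y$. Term $t$ cancels in $\tilde F$, so $\tilde F(x,\cdot)$ has rank at most $r-1$ for every $x$. By Lemma A1(a),

$$\tilde F(x,y)=\sum_lA_l(x)\,\tilde F(x^l,y).$$

The two induction hypotheses and (P3) yield

$$\|F\|_{\rm at}\le\Big(1-\frac1{25r}\Big)\Gamma_r+2rC_r\Gamma_{r-1}=\Gamma_r .$$

For the second bound, it suffices to take $g$ to be an atom. Write $g=\chi_T\psi$, where $\psi=\prod_{j\in J}\frac23(1+a_jx_j)$ and $a\in\{\pm1\}^J$. Then $Fg=\chi_T\,\psi\,F|_{x_J=a}$. Apply (P3), (P4), and the first bound to the restriction $F|_{x_J=a}$. □

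**Lemma A4** If $D>0$ and $e^{\beta D}<3$, then

$$\sum_{l\ge1}|c_l|D^l\le\frac{e^{\beta D}-1}{3-e^{\beta D}} .$$

The right side is at most $1/12$ when $\beta D\le1/7$, and at most $1/5$ when $\beta D\le2/7$.

**Proof** By Eq. (1), $w=1/(1+z)$, where $z(0)=0$. For $l\ge1$, the coefficient of $\Delta^l$ in $z$ has modulus

$$\frac{\beta^l}{l!}\cdot\frac1m\sum_{q=0}^{m-1}\Big(\frac q{m-1}\Big)^l\le\frac{\beta^l}{2\,l!}.$$

Thus $z$ is majorized coefficientwise by $(e^{\beta\Delta}-1)/2$. Summing the geometric series proves the claim. □

**Proof of Theorem 1** For $f:S\to\mathbb R$ and $a,a'\in S$, define $f_{a,a'}$ on $\{\pm1\}^k$ by letting agent $j$ play $a_j$ if $x_j=1$ and $a'_j$ if $x_j=-1$. With $a,a'$ independent and uniform, put

$$\|f\|=\mathbb E\,\|f_{a,a'}\|_{\rm at},\qquad D_i(f)=\mathbb E\,\|\partial_if_{a,a'}\|_{\rm at}.$$

Let $\mathsf E_i$ average over $s_i$, and let $\mathsf E$ average over $S$. Put $\nabla_{i,b}f(s)=f(b,s_{-i})-f(s)$. We need three estimates.

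First, $(\mathsf E_if)_{a,a'}$ is the average of $E_if_{a,a'}$ over $(a_i,a'_i)$. Convexity and (P2) give

$$\|\mathsf E_if\|\le\|f\|-\tfrac12D_i(f). \tag{A4}$$

Second, on the subcube defined by $a$ and $a'$,

$$\nabla_{i,b}f=\tfrac{1+x_i}2\,[f(b,\cdot)-f(a_i,\cdot)]+\tfrac{1-x_i}2\,[f(b,\cdot)-f(a'_i,\cdot)].$$

For uniform $b$, each bracket has expected atomic norm $2D_i(f)$, and each prefactor has norm at most $3/4$. Hence

$$\mathbb E_b\|\nabla_{i,b}f\|\le3D_i(f). \tag{A5}$$

Third, $\Delta_{i,b}$ is bounded by 2. It has rank at most $r$, because taking the difference changes only the $i$th factor of each term. Its restrictions to subcubes have the same two properties. By Lemma A3, multiplication by $\Delta_{i,b}$ has operator norm at most $2\Gamma_r$. Lemma A4 and condition (3) then give

$$\|(w(\Delta_{i,b})-1)f\|\le\tfrac1{12}\|f\|. \tag{A6}$$

Lemma A4 also gives $w\le13/12$ on $[-2,2]$, so Algorithm 1 is well defined.

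Its transition operator is

$$Pf=\frac12f+\frac1{2k}\sum_{i=1}^k\Big(\mathsf E_if+\mathbb E_b\big[(w(\Delta_{i,b})-1)\nabla_{i,b}f\big]\Big).$$

By (A4)–(A6),

$$\|Pf\|\le\|f\|-\frac1{8k}\sum_iD_i(f). \tag{A7}$$

Let $[f]=\min_{c\in\mathbb R}\|f-c\|$. The operators $\mathsf E_i$ are contractions, so telescoping and (A5) give

$$[f]\le\|f-\mathsf Ef\|\le\sum_i\|f-\mathsf E_if\|\le3\sum_iD_i(f).$$

Apply (A7) to $f-c$ for the minimizing $c$. Since adding a constant does not change $D_i$, we obtain $[Pf]\le(1-\frac1{24k})[f]$.

Let $g=P^Tf$ and $c\in\mathbb R$. By (P1), $|\mathsf Eg-c|\le\|g-c\|$. The chain is irreducible and aperiodic, and $P$ is a contraction, so also

$$|\pi(f)-c|=\lim_{u\to\infty}|\mathsf EP^u(g-c)|\le\|g-c\|.$$

Therefore $|\mathsf EP^Tf-\pi(f)|\le2e^{-T/(24k)}\|f\|$. For an event $A$ depending on $q$ agents, take $f=\mathbf 1_A-\frac12$. By (P1), $\|f\|\le2^{q/2}/2$, which gives the stated bound. □

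**Proof of Theorem 2** Since $\beta\le1/14$, Lemma A4 gives $\sum_l2^l|c_l|\le1/12$, so the law of $l$ is well defined. We have $|Y|\le1$. By independence, $\mathbb EY=\sum_lc_l\Delta^l=w(\Delta)-1$, so the acceptance probability is exactly $w(\Delta)/2$. The expected number of interactions per step is

$$\sum_l2l\,2^l|c_l|\le\sum_l4^l|c_l|\le1/5 .$$

By Theorem 1 with $q=1$, taking $T=O(k\ln(2/\varepsilon))$ makes the bias of every score at most $\varepsilon/2$. The empirical distribution function of $R$ independent samples has uniform error above $u$ with probability at most $2e^{-2Ru^2}$ (Massart, 1990). Take $u=\varepsilon/4$ and $R=\lceil8\varepsilon^{-2}\ln(2k/\delta)\rceil$, and apply a union bound over the agents. □

### A.2 Strong intensity

Fix a language in PSPACE and an input. Let $a^*\in\{0,1\}$ be the correct answer. Below, "polynomial" refers to the input length, and constants may depend on $\alpha$ and $m$ unless they are called absolute.

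**Lemma A5** One can construct in polynomial time a circuit $\sigma:\{0,1\}^\nu\to\{0,1\}^\nu$, with $\nu\ge3$, and a number $T_0\le2^{\rm poly}$ such that for every $x$:

1. $\sigma(x)$ differs from $x$ in exactly one bit, and $\sigma(\sigma(x))\ne x$;
2. the first bit of $\sigma^t(x)$ equals $a^*$ for all $t\ge T_0$.

**Proof** Take a polynomial-space machine that halts in fewer than $2^c$ steps, with halting configurations left fixed. Define a map $f$ on $p$-bit strings consisting of an answer bit, a $c$-bit counter, and a configuration. The map increments the counter and advances the configuration, acting arbitrarily on invalid configurations. On overflow, it instead writes into the answer bit whether the configuration accepts, and restores the initial configuration. Then $f$ has no fixed point. From any starting string, the answer bit equals $a^*$ from the second overflow onward.

The state of $\sigma$ consists of two $p$-bit strings $a,a'$ and a phase bit. In phase 0, flip the first bit of $a'$ that differs from $f(a)$. In phase 1, flip the first bit of $a$ that differs from $a'$. In either phase, flip the phase bit if no such bit exists.

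Two consecutive steps could flip the same bit only at a fixed point of $f$, so property 1 holds. Phase 0 is reached within $p+1$ steps. After that, each round of at most $2p+2$ steps replaces $a$ by $f(a)$, leaving untouched the bits on which they agree. Thus $T_0=(2p+2)(2^{c+1}+1)$ suffices. □

Set $\eta=0.01$. A *threshold network* has finitely many cells $v$ and two binary signals $\xi,\zeta$, called *coins*. Each cell has an affine form $\ell_v$ in the cell values and the coins. The absolute values of its coefficients, including the constant, sum to at most 4.

For a constant $K\ge1$, a *run* is a family of absolutely continuous functions $y_v(t)\in[0,1]$ satisfying

$$\dot y_v=\kappa_v(t)\,(u_v(t)-y_v),\qquad 1\le\kappa_v\le K,\quad 0\le u_v\le1, \tag{A8}$$

together with two rules:

- If $\ell_v\ge\eta$, then $u_v\ge1-\eta$. We say that $v$ is *driven to* 1.
- If $\ell_v\le-\eta$, then $u_v\le\eta$. We say that $v$ is *driven to* 0.

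A cell is *at* $b\in\{0,1\}$ if $|y_v-b|\le0.02$. In any run, $|\dot y_v|\le K$. While a cell is driven to $b$, any bound $|y_v-b|\le c$ with $c\ge\eta$ persists, and the cell is at $b$ after 5 time units.

**Lemma A6** Fix $K\ge1$ and $\delta>0$. Let the coins be independent two-state Markov processes with fixed positive rates. One can construct in polynomial time a threshold network with an output cell, and a time $H\le2^{\rm poly}$, with the following property. Let $y$ be any continuous process adapted to a filtration with respect to which the pair of coins is Markov. Then with probability at least $1-\delta$, either $y$ is not a run on $[0,H]$, or the output cell is at $a^*$ at time $H$.

**Proof** *Construction.* Define $\varphi_{j,b}(x)=1$ if $\sigma$ flips bit $j$ of the string obtained from $x$ by setting bit $j$ to $1-b$. Otherwise let $\varphi_{j,b}(x)=0$. This function does not depend on $x_j$. Property 1 of Lemma A5 gives

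$$\varphi_{j,b}(x)=1\ \Longrightarrow\ b=\sigma(x)_j. \tag{A9}$$

We use the name of a cell for its value. An AND cell with inputs $p,q$ has form $p+q-1.5$, and an OR cell has form $p+q-0.5$. For each $j\le\nu$, the network contains the following cells.

- A *latch* $X_j$ has form $X_j+A_{j,1}-A_{j,0}-0.4-0.2\zeta$.
- Two *readers* $R_{j,1}$ and $R_{j,0}$ have forms $X_j-0.8$ and $0.2-X_j$.
- For each $b$, an AND/OR circuit with output $O_{j,b}$ computes $\varphi_{j,b}$ from the readers of the latches other than $j$. Such circuits of polynomial size exist by De Morgan's laws. Let $d$ bound their depths.
- For each $b$, a delay line is given by $Z^0_{j,b}=O_{j,b}$ and $Z^l_{j,b}=Z^{l-1}_{j,b}\wedge O_{j,b}$ for $1\le l\le L$. It ends in the cell $A_{j,b}=Z^L_{j,b}\wedge\xi$.

Here $D=5(d+4)$ and $L=\lceil3KD\rceil$. The output cell is $X_1$. For either value of $\zeta$, the latch form gives:

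- **(L1)** If $A_{j,1-b}$ is at 0 and $|X_j-b|\le1/4$, then $X_j$ is driven to $b$.
- **(L2)** If $A_{j,1-b}$ is at 0 and $A_{j,b}$ is at 1, then $X_j$ is driven to $b$.

The *nominal value at $x$* of a non-latch cell is its Boolean value when $R_{i,b}=\mathbf 1[x_i=b]$ and $\xi=1$. Suppose that $x'=\sigma(x)$ differs from $x$ in bit $j$. Call the network *ready for $x$* if:

- $X_i$ is at $x_i$ for all $i\ne j$;
- $|X_j-x'_j|\ge1/4$;
- every cell with nominal value 0 at $x$ is at 0.

In Steps 1–4, assume that $y$ is a run.

*Step 1: waiting is safe.* Suppose that the network is ready for $x$. Let $t_1$ be the first time from then on at which $|X_j-x'_j|\le1/4$. We claim that readiness persists until $t_1$, whatever the coins do.

While the network is ready, (A9) and (L1) show that each $X_i$ with $i\ne j$ is driven to $x_i$. Each reader with nominal value 0 is driven to 0. So is each AND or OR cell with nominal value 0, because the required inputs are at 0. All these forms have modulus at least $0.05>\eta$. By continuity, the drives continue for a short further time, so there is no first exit from readiness before $t_1$.

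*Step 2: a transition completes.* We claim that the network is ready for $x'$ at time $t_1+D$, again whatever the coins do.

Consider a pair $(i,b)$ with $b\ne x'_i$. By (A9), its whole delay line is at 0 at time $t_1$. A cell of this line is driven to 0 while its predecessor is at most $0.49$. The predecessor needs time at least $0.47/K$ to rise from $0.02$ to $0.49$. By induction along the line, $A_{i,b}$ stays at 0 for time at least $0.47L/K\ge D$.

By (L1), every latch $X_i$ is therefore driven to $x'_i$ throughout $[t_1,t_1+D]$. Measured from $t_1$, the latches are at $x'$ by time 5. The readers are at their new nominal values by time 10, and the circuit cells by time $5(d+2)$. Every delay cell reads its circuit output directly, so the delay cells with nominal value 0 are at 0 by time $5(d+3)$. The corresponding cells $A_{i,b}$ follow by time $D$. This proves the claim.

Thus a network that is once ready follows the orbit of $\sigma$, and a latch stays at its value during every step that does not flip it.

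*Step 3: progress.* Suppose that the network is ready for $x$ and that $\xi=1$ for the next $D'=5(d+L+3)$ time units. The circuit $O_{j,x'_j}$ reads only latches other than $j$, which stay at their values. Unless $t_1$ comes first, this circuit's output, its delay line, and $A_{j,x'_j}$ reach 1 in turn. The cell $A_{j,x_j}$ is at 0 by (A9). By (L2), $t_1$ occurs within time $D'$.

Consequently, after the network has first become ready, every interval of length $2D+D'$ on which $\xi=1$ completes at least one step of $\sigma$.

*Step 4: recovery.* Start from any state and keep $\xi=0$. After 5 time units, all cells $A_{j,b}$ are at 0. Now run $\nu$ stages, each of length 6.

At the start $t$ of stage $j$, let $b$ be a bit nearest to $X_j(t)$. Suppose that $\zeta=1-b$ on $[t+1/(20K),\,t+6]$. At the start of this interval, $|X_j-b|\le0.55$. Under this bound, the latch form is at least $0.03$ if $b=1$ and at most $-0.03$ if $b=0$. So $X_j$ is at $b$ by the end of the stage, and (L1) keeps it there. A further time $D$ after the last stage, the network is ready for some $x$, by the settling argument of Step 2.

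*Step 5: probabilities.* Divide time into windows of length $W=6\nu+6+2D+D'$. The first unit of each window is allowed for setting $\xi$. Given the past, the coin pattern of Step 3 occurs in a window with probability at least $c^W$, for a constant $c>0$. The same holds for the pattern of Step 4, because the value required of $\zeta$ in each stage is known at the start of that stage. These bounds do not require $y$ to be a run.

The expected number of windows until one recovery pattern has been followed by $T_0$ progress patterns is at most $(T_0+1)c^{-W}$. By Markov's inequality, this happens before

$$H=W\big\lceil(T_0+1)c^{-W}/\delta\big\rceil$$

with probability at least $1-\delta$. If $y$ is a run, then $X_1$ is at $a^*$ from that time until $H$. □

Put $U(g)=\tanh(\beta g/2)/\theta$ for $g\in[0,1]$.

**Lemma A7** There is an absolute constant $C$ with the following property. If $r\beta\ge C$, then some linear combination $G$ of at most $r$ real exponentials maps $[-4/\theta,4/\theta]$ into $(0,1)$ and satisfies, on that interval,

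$$U(G(\ell))>1-\eta\quad\text{for }\ell\ge\eta/2,\qquad U(G(\ell))<\eta\quad\text{for }\ell\le-\eta/2 .$$

**Proof** Let $\lambda=1100$ and $\beta_1=2e^{8\lambda}$. If $\beta\ge\beta_1$, then $\theta\ge1/2$. The single exponential $G(\ell)=e^{\lambda\ell}/\beta$ works, since $G\le1/2$ on the interval and $U(G(\ell))=\tanh(e^{\lambda\ell}/2)/\theta$.

Now let $\beta<\beta_1$, and put $\gamma=\eta/(4(1+\beta_1))$. Let $G_0$ equal $2\gamma$ for $\ell\le-\eta/2$, equal $1-2\gamma$ for $\ell\ge\eta/2$, and be linear in between.

Jackson's theorem states that a $\Lambda$-Lipschitz function on $[-a,a]$ is uniformly within $6\Lambda a/p$ of a polynomial of degree at most $p$ (Rivlin, 1969). So a polynomial of degree at most $p=\lceil4800/(\gamma\theta)\rceil$ is within $\gamma/2$ of $G_0$ on our interval. Replace its argument $\ell$ by $(e^{h\ell}-1)/h$, with $h>0$ small. The result $G$ is a combination of $p+1$ exponentials and is within $\gamma$ of $G_0$.

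Concavity and the inequality $1/\theta\le1+2/\beta$ give $g\le U(g)\le(1+\beta/2)g$, which yields the required bounds. Finally, $1/\theta\le(\beta_1+2)/\beta$, so $p+1\le C/\beta$ for an absolute constant $C$. □

**Proof of Theorem 3** *Membership.* Every $k$-step transition probability of the α-rank chain is at least $(c/k)^k$, for a constant $c>0$. Hence, for some polynomial $p$, every row of the $2^p$-step transition matrix is within $\theta/100$ of $\pi$ in total variation. Recursive squaring computes its entries in polynomial space. Polynomially many bits of precision suffice, since each squaring multiplies the existing row-sum error by at most a constant.

*The game.* Take the network of Lemma A6 with $K=m+1$, $\delta=\theta/100$, and coin rates $w(1)$ and $w(-1)$. Represent each coin by one agent with payoff $M^i(s)=s_i$. Represent each cell $v$ by a block of $N$ agents. Let $p_v$ be the fraction of this block playing 1, and put $z_v=(2p_v-1)/\theta$. An agent $i$ in block $v$ receives

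$$M^i(s)=s_i\,G\big(\ell_v(z,\xi,\zeta)\big),$$

where $z$ is computed with $s_i$ set to 0.

Since every $|z_v|\le1/\theta$, the argument of $G$ lies in $[-4/\theta,4/\theta]$. So payoffs lie in $[0,1]$, and strategy 1 is strictly dominant. An exponential of an affine function of $s$ is a product over agents, so each tensor has rank at most $r$.

The inequalities of Lemma A7 are strict on compact sets. They therefore survive rounding the factors to rationals with polynomially many bits. We round symmetrically within each block.

*The dynamics.* Let each agent switch in continuous time at rate $w(\text{gain})$, and start the process from its stationary distribution $\pi$. In block $v$, agents playing 0 switch at rate $w_+=w(g_+)$, and agents playing 1 switch at rate $w_-=w(-g_-)$. Here $g_\pm$ are rounded values of $G$ at arguments within $O(1/N)$ of $\ell_v(z,\xi,\zeta)$. If one of the two groups is empty, take $g_+=g_-$. Then

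$$dz_v=\kappa_v(u_v-z_v)\,dt+d\mathcal M_v,\qquad \kappa_v=w_++w_-,\qquad u_v=\frac{w_+-w_-}{\theta\,(w_++w_-)},$$

where $\mathcal M_v$ is a martingale. We have $1\le\kappa_v\le m+1$. Since $w$ is increasing, $w_+/w_-$ lies between $e^{\beta g_+}$ and $e^{\beta g_-}$. Hence $u_v$ lies between $U(g_+)$ and $U(g_-)$, and in particular in $[0,1]$.

Define $y_v$ by Eq. (A8) with these $\kappa_v$ and $u_v$, and with $y_v(0)=0$.

*Concentration.* The martingale $\mathcal M_v$ has jumps of size $2/(\theta N)$, occurring at total rate at most $mN$. The exponential martingale inequality gives, for each integer $t\ge0$,

$$\Pr\Big(\sup_{0\le u\le1}|\mathcal M_v(t+u)-\mathcal M_v(t)|>\eta/100\Big)\le2e^{-cN},$$

for a constant $c>0$. Let $t_*=\ln(100/(\eta\theta))$. The time $H\le2^{\rm poly}$ does not depend on $N$. So a polynomial $N$ ensures that, with probability at least $1-\delta$, none of these deviations occurs for any cell up to time $t_*+H$.

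Work on this event, and put $e_v=z_v-y_v$. Then $de_v=-\kappa_ve_v\,dt+d\mathcal M_v$. Integration by parts gives, for integer $t$ and $0\le u\le1$,

$$|e_v(t+u)|\le e^{-u}|e_v(t)|+2\eta/100 .$$

Summing over unit intervals yields $|e_v(t)|\le e^{-t}/\theta+6\eta/100$. This is at most $\eta/10$ on $[t_*,t_*+H]$.

For large $N$, the arguments defining $g_\pm$ are therefore within $\eta/2$ of $\ell_v(y,\xi,\zeta)$. By Lemma A7, $y$ is a run on $[t_*,t_*+H]$.

*The score.* By Lemma A6, with probability at least $1-2\delta$ we have $|z_{X_1}-a^*|\le0.021$ at time $t_*+H$. In all cases, $|z_{X_1}-a^*|\le2/\theta$. The process is stationary, so

$$|\mathbb E_\pi z_{X_1}-a^*|\le0.021+4\delta/\theta<0.1 .$$

Let agent 1 belong to the block of $X_1$. By symmetry within the block,

$$\pi(s_1=1)=\tfrac12+\tfrac\theta2\,\mathbb E_\pi z_{X_1}.$$

This is at least $\frac12+0.45\theta$ if $a^*=1$, and at most $\frac12+0.05\theta$ if $a^*=0$. □
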